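\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}_\kappa}

\title{Sequence Length Limits for Triplet, Quartet and Quintet Methods\\ of Species Tree Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Abstract}
Lily-T, Lily-Q and SVDQuartets see an alignment only through the site pattern counts of its subsets of three or four taxa. This paper bounds what can be gained by changing the prior, the weights, the assembly step or the subset size $k$. We assume unlinked sites under the multispecies coalescent, with a molecular clock, Jukes--Cantor substitution and a common population parameter $\theta$. The number of taxa $n$ is fixed, and constants depend on it. For an explicit family of radiations of depth $t$, with $n$ divisible by four and $\theta$ small, the number of sites needed to recover the unrooted tree from the Jukes--Cantor counts of all $k$-taxon subsets has exact order $t^{\min(2\lfloor k/2\rfloor,\,n/2)}/\theta^2$. In particular, for each such $n\ge 8$ there are trees on which every method based on quartet counts needs order $\theta^{-2+8/n}$ sites, while order $\theta^{-1}$ suffice with the full alignment. We also find the number of sites needed to distinguish any two specified trees of bounded height whose divergence times differ by order one coalescent unit, at any sufficiently small error probability. For these pairs the loss from using subsets is at most quadratic, triplets gain only a constant factor over pairs, and quintets gain only a constant factor over quartets.

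\section{Introduction}
Species tree inference asks how a set of species is related, using sites whose own histories may disagree with that of the species. Once a method is known to be consistent, three questions remain. How many sites does it need? Could the statistics that it computes be put to better use? How much was lost in reducing the data to those statistics?

\begin{definition}
A \textit{species tree} $S$ on a set $L$ of $n\ge3$ taxa is a rooted ultrametric tree. We describe it by the divergence times $\tau_{ab}>0$ of all pairs of taxa, in coalescent units. For a second tree $S'$ we write $\tau'_{ab}$.
\end{definition}

\begin{definition}
A \textit{gene tree} is generated by following one lineage from each species back in time. Each pair of lineages in the same population coalesces at rate one. A site evolves on the gene tree under the Jukes--Cantor (JC69) model, with $\theta\le1$ expected substitutions per lineage per coalescent unit. The resulting distribution of site patterns is $P_S$. The data are $J$ independent draws from $P_S$, called coalescent independent sites.
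\end{definition}

This is the model of Richards and Kubatko \cite{RK}, with $\theta$ scaled as in their appendix. Their methods Lily-T and Lily-Q turn the site pattern counts of each triplet or quartet into posterior probabilities, and then assemble a tree from these weights. They prove a consistency theorem for triplets, find by simulation that quartets usually do better, and describe the much larger calculation that five-taxon subsets would require. SVDQuartets \cite{CK}, SMRT-ML \cite{DD} and all distance methods also begin by reducing the data to counts on small subsets.

Their simulations take the minimum branch length between 0.2 and 2 coalescent units and take $\theta$ small, and we study the corresponding limit. A first bound is easy. The probability that taxa $a$ and $b$ differ at a site is
\begin{equation}\label{pair}
p_{ab}=\frac34\left(1-\frac{e^{-8\theta\tau_{ab}/3}}{1+8\theta/3}\right),
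\end{equation}
and the maximum a posteriori triplet of Lily-T joins the pair with the fewest differences. Suppose that internal branch lengths are bounded below in coalescent units and that $\theta\tau_{ab}$ is bounded above. The relevant values of $p_{ab}$ then differ by at least a constant times $\theta$, so $O(\theta^{-2})$ sites make all these triplets correct with high probability. On the other hand, order $\theta^{-1}$ sites are needed just to see a substitution on a branch of one coalescent unit. Our aim is to locate subset methods between these two rates.

Several approaches have been taken to questions of this kind. The first bounds all methods at once on small trees. Steel and Sz\'ekely \cite{SS} obtained the rate $f^{-2}$ for a short branch of $f$ substitutions per site. Fischer and Steel \cite{FS} showed that order $(t/f)^2$ sites are needed for a quartet with pendant lengths $t$ under the symmetric two-state model, and Martyn and Steel \cite{MS} treated a single long branch. Mossel and Roch \cite{MR} found the trade-off between the number and the length of loci for distance-based estimation under the coalescent. That additional taxa can help with a deep branch is also a familiar idea \cite{Graybeal}. These results do not compare subset counts with the full alignment.

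A second approach proves lower bounds for a particular algorithm \cite{LC}, or for algorithms that receive distances from an oracle with adversarial errors \cite{KZZ}. Such bounds need not hold for a method that exploits the joint distribution of the counts.

A third approach, which is ours, allows any function of the counts. Steel, Hendy and Penny \cite{SHP} observed that distances lose information. Roch \cite{Roch} showed that they are not sufficient statistics, but also that pairwise counts attain the optimal rate $O(\log n)$ when branch lengths are discretized, bounded below, and below the Kesten--Stigum bound. He asked whether distance methods converge significantly more slowly than methods that use the whole alignment. When $n$ is fixed and a branch is short, we show that they can, and that the same holds for subsets of any fixed size. We know of no earlier separation of this kind for quartet counts, and of no earlier determination of the rate as a function of the subset size.

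\section{Method}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $n$ and, where it appears, on a bound $K\ge1$. A subscript $\epsilon$ allows dependence on the error probability as well. We write $\TV$ for total variation distance and $QH$ for the mean of a function $H$ under a distribution $Q$. The proofs are in the Appendix.

\subsection{Data structure}
Fix $2\le k\le n$. The \textit{full table} of a set of $k$ taxa lists how often each of the $4^k$ nucleotide patterns occurs on that set. The \textit{reduced table} merges patterns that differ by a permutation of the nucleotides. These are the vectors $\boldsymbol{D}_{ind}$ and $\boldsymbol{D}_{JC}$ of \cite{RK}.

\begin{definition}
A \textit{$k$-taxon method} is any function, possibly randomized, of the full tables of all $\binom nk$ subsets. It is \textit{reduced} if it uses only the reduced tables.
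\end{definition}

Lily-T and Lily-Q are reduced methods with $k=3$ and $k=4$, whatever prior and assembly algorithm they use. Every method is an $n$-taxon method, since the sites are independent and identically distributed. We put
\[
\kappa=2\lfloor k/2\rfloor,\qquad r=\min(\kappa,\lfloor n/2\rfloor).
\]
If $\nu$ is the vector of counts of the $4^n$ patterns, then the tables are $\Phi\nu$ for a fixed integer matrix $\Phi$.

\subsection{Replacing the coalescent by a split model}
We identify the nucleotides with the group $\mathbb{Z}_2^2$ \cite{ES}. A \textit{split} is a subset of $L$ identified with its complement. The splits form a group under symmetric difference, written $\oplus$, and the letter $B$ always denotes a split other than the identity $\emptyset$.

Given weights $\lambda(B)\ge0$, let $Q_\lambda$ be the following distribution of patterns. Start from a uniformly random constant pattern. For each $B$ and each $s\ne0$, add $s\one_B$ an independent Poisson number of times, with mean $\lambda(B)/3$. Because the starting pattern is uniform, it does not matter which side of $B$ is used. When $\lambda$ lists the branch lengths of a tree, this is JC69 on that tree. The extension to arbitrary split weights, and its use to approximate mixtures of trees, follow Bryant \cite{Bryant}.

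Let $T(B)$ be the total length, in coalescent units, of the gene tree branches that induce $B$. Let $T_S(B)$ be the same quantity for the species tree. We set
\[
\ell(B)=\theta\,E\,T(B),
\]
and define $\ell'$ from $S'$ in the same way.

\begin{lemma}\label{split}
For all species trees $S$ and $S'$ the following hold.
\begin{enumerate}
\item[(a)] $\TV(P_S,Q_\ell)\le C\theta^2$.
\item[(b)] $|\ell(B)-\theta T_S(B)|\le C\theta$. If $\max|\tau_{ab}-\tau'_{ab}|\le\rho$ and $\rho\ge1$, then $|\ell(B)-\ell'(B)|\le C\theta\rho$.
\item[(c)] If $\max|\tau_{ab}-\tau'_{ab}|\le K$, then $c\,\ell(B)\le\ell'(B)\le C\ell(B)$.
\item[(d)] Partition $L$ so that $\tau_{ab}\le u_0-D$ whenever $a$ and $b$ are in the same part, where $D\ge0$. The gene lineages whose descendant sets are not unions of parts have expected total length at most $Ce^{-D}$ above time $u_0$.
\end{enumerate}
\end{lemma}

The following weight measures how easily a split $X$ arises, from one substitution or from several:
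\[
w(X)=\max\Big\{\prod_{B\in F}\min(1,\ell(B))\ :\ F\text{ a set of splits with }\bigoplus_{B\in F}B=X\Big\}.
\]
It is positive, because every pendant branch has positive length.

\subsection{Even subsets and pathset distances}
For a set $I\subseteq L$ of even size, let $o_I(X)$ be one if $|I\cap X|$ is odd and zero otherwise. Let $\HH$ be the span of the linearly independent functions $o_I$ with $|I|$ even and $2\le|I|\le\kappa$. For $h\in\HH$ we write $\ell(h)=\sum_B\ell(B)h(B)$. The next observation explains why $\kappa$, and not $k$, appears in our results.

\begin{lemma}\label{parity}
Let $H$ be a function of the nucleotides at $k$ taxa that is unchanged when one group element is added to all of them. For every pattern $y$ and every $s$, the function $X\mapsto H(y+s\one_X)-H(y)$ belongs to $\HH$.
\end{lemma}

When $|I|$ is even, $\sum_{a\in I}y_a=0$ exactly when the four nucleotides occur in $I$ with the same parity. So for $|I|\le\kappa$, the fraction $\hat p_I$ of sites with a nonzero sum can be read from the reduced tables. Define
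\[
\hat d_I=-\tfrac34\log\left(1-\tfrac43\hat p_I\right),\qquad
Z_h=\sum_Ia_I\hat d_I\quad\text{for }h=\sum_Ia_Io_I\in\HH,
\]
with $\hat d_I=0$ if the logarithm is undefined. The $\hat d_I$ are the corrected pathset lengths of Hadamard conjugation \cite{HP}. For $|I|=2$ they are the usual JC69 distances. Their errors can cancel to high order.

\begin{lemma}\label{estimate}
Suppose that $\theta\tau_{ab}\le K$ for all $a,b$. Let $h\in\HH$ be nonzero and let $v=\max\{w(X):h(X)\ne0\}$. If $J\ge C_\epsilon$ and $\theta\le c_\epsilon$, then with probability at least $1-\epsilon$,
\[
|Z_h-\ell(h)|\le C_\epsilon\|h\|_\infty\left(\sqrt{v/J}+1/J+\theta^2\right).
\]
\end{lemma}

\subsection{Estimating the $n$-taxon tree of a radiation}
Suppose that $L$ is divided into four groups $L_1,\dots,L_4$ of equal size, so that $r$ is even. Let $a_{i,1},\dots,a_{i,r/2}$ be the first $r/2$ taxa of $L_i$ in alphabetical order. Put $\sigma_X(a)=-1$ for $a\in X$ and $\sigma_X(a)=1$ otherwise, and define
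\begin{equation}\label{score}
D_{ij}(X)=\prod_{p=1}^{r/2}\frac{\sigma_X(a_{i,p})-\sigma_X(a_{j,p})}2,
\qquad h_{12|34}=D_{13}D_{24}+D_{14}D_{23}.
\end{equation}
The functions $h_{13|24}$ and $h_{14|23}$ are obtained by relabeling the groups. Each of the three vanishes at $\emptyset$ and is a combination of products $\prod_{a\in I}\sigma_X(a)=1-2o_I(X)$ with $|I|=r$. Hence each belongs to $\HH$. For $r=2$ they give the classical four-point comparison. Algorithm \ref{alg} uses them to estimate the tree. It is a reduced $k$-taxon method, and it needs no knowledge of $\theta$ or of any branch length.

\begin{algorithm}[h]
Run single linkage clustering on the pairwise fractions $\hat p_{ab}$ until four clusters remain\;
If their sizes are unequal, return an arbitrary tree\;
Calculate $Z_{h_R}$ for the three unrooted quartets $R$ of clusters, with $h_R$ from equation \ref{score}\;
Attach the four cluster trees to the tips of the quartet with the largest value\;
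\caption{Pooled pathset procedure}\label{alg}
\end{algorithm}

\section{Results}
\subsection{A lower bound for all priors, weights and assembly algorithms}
Our first result applies to any two trees that agree over their most recent $t$ substitutions per site.

\begin{theorem}\label{lower}
Let $\sqrt\theta\le t\le1$ and $\rho\ge1$. Suppose that for all $a,b$,
\[
|\tau_{ab}-\tau'_{ab}|\le\rho,\qquad\min(\tau_{ab},t/\theta)=\min(\tau'_{ab},t/\theta).
\]
Then the joint distributions of all reduced $k$-taxon tables under $S$ and under $S'$ are within total variation distance
\[
C\,\theta\rho\sqrt{J/t^{\,r}},
\]
where $C$ depends only on $n$. If $k$ is even, the same holds for the full tables.
\end{theorem}

Thus, with far fewer than $t^r/(\theta\rho)^2$ sites, no function of these tables chooses between the trees much better than a fair coin. The proof uses changes to the data that preserve all the tables, that is, moves in the sense of Diaconis and Sturmfels \cite{DS}. For example, four sites at which a derived nucleotide is carried by $\{a,b,c\}$, $\{a\}$, $\{b\}$, $\{c\}$ have the same pairwise tables as four sites at which it is carried by $\{a,b\}$, $\{a,c\}$, $\{b,c\}$, $\emptyset$. In this way each rare informative site can be traded for a few common sites, and the change is lost in their sampling variation.

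\subsection{Application to ancient radiations}
The bound is attained for every $k$, even when the whole unrooted topology and all branch lengths are unknown.

\begin{definition}
Let $n=4g$, $K\ge n$ and $\theta^{2/n}\le t\le1$. A \textit{radiation of depth $t$} is a binary species tree made of four \textit{major clades} of $g$ taxa each, attached to the tips of a rooted quartet, such that:
\begin{enumerate}
\item[(i)] the three nodes of the quartet have times in $[t/\theta,\,t/\theta+K]$, and its two internal branches are at least $1/K$ coalescent units long;
\item[(ii)] every other internal branch has length between $t^g/K$ and $Kt^j$ substitutions per site, where $j$ is the number of taxa below it.
\end{enumerate}
\end{definition}

The major clades may have any shapes. The internal branches of the quartet have bounded length in coalescent units, so incomplete lineage sorting does not disappear as $\theta\to0$.

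\begin{theorem}\label{radiation}
Fix $n=4g$, $K\ge n$ and $0<\epsilon<1/2$. The following hold for all sufficiently small $\theta$, uniformly in $\theta^{2/n}\le t\le1$ and $2\le k\le n$.
\begin{enumerate}
\item[(a)] If $J\ge C_\epsilon t^r/\theta^2$, then for every radiation of depth $t$, algorithm \ref{alg} returns the unrooted topology with probability at least $1-\epsilon$.
\item[(b)] If $J\le c_\epsilon t^r/\theta^2$, then every reduced $k$-taxon method returns a wrong unrooted topology with probability greater than $\epsilon$ on some radiation of depth $t$. For even $k$, including $k=n$, this holds for all $k$-taxon methods.
\end{enumerate}
\end{theorem}

The case $n=4$ is a coalescent version of the rate of Fischer and Steel \cite{FS}. For larger $n$, each increase of $k$ by two multiplies the number of sites by $t^2$, until the subsets contain half of the taxa.

The separation is largest at $t=\theta^{2/n}$, where the rate is
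\[
\theta^{-2+2r/n}
\]
and the full alignment needs only order $\theta^{-1}$ sites (table \ref{rates}). For any fixed $k$ the exponent approaches two as $n$ grows. So no fixed subset size can improve the exponent in the $O(\theta^{-2})$ guarantee of Lily-T for all $n$ at once.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Taxa & $k=2,3$ & $k=4,5$ & $k=6,7$ & $k=8,9$ & Full alignment\\\hline
12 & $5/3$ & $4/3$ & $1$ & $1$ & $1$\\\hline
16 & $7/4$ & $3/2$ & $5/4$ & $1$ & $1$\\\hline
40 & $19/10$ & $9/5$ & $17/10$ & $8/5$ & $1$\\\hline
\end{tabular}
\caption{The exponent of $1/\theta$ in the number of sites needed by the best reduced $k$-taxon method on radiations of depth $\theta^{2/n}$.}
\label{rates}
\end{table}

The quartet tables also contain more together than they do one at a time. Take $n\ge8$, $k=4$ and $J$ of order $t^4/\theta^2$, large enough for algorithm \ref{alg} to succeed. Restrict the two radiations used to prove part (b) to one taxon from each major clade. The restrictions have different unrooted topologies. Yet by Theorem \ref{lower} with $n=4$, the two distributions of the table of this quartet are within distance $O(t)$, and so are those of its Lily-Q posterior. For small $t$, the tree can therefore be recovered while no single quartet across the radiation can be resolved from its own table.

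\subsection{The exact rate for any two close trees}
In table \ref{rates}, an odd subset size does no better than the even size below it. This is not special to radiations. Call $S$ and $S'$ \textit{$K$-close} if $\theta\tau_{ab},\theta\tau'_{ab}\le K$ for all $a,b$, and
\[
1/K\le\max_{a,b}|\tau_{ab}-\tau'_{ab}|\le K.
\]
The trees may differ in their unrooted topologies, in their roots, or only in their node times. Put $\Delta=\ell'-\ell$, and define $N_\kappa$ by
\begin{equation}\label{defN}
\frac1{N_\kappa}=\max_{0\ne h\in\HH}\ \frac{\Delta(h)^2}{\sum_Xw(X)h(X)^2}.
\end{equation}
This ratio has the form of a Godambe information \cite{Godambe}. It turns out to govern all functions of the tables.

\begin{theorem}\label{exact}
There is an $\epsilon_0>0$, depending only on $n$ and $K$, such that the following hold for all $\theta\le1$ and all $K$-close pairs $S,S'$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, if $J\ge C_\epsilon N_\kappa$, then some reduced $\kappa$-taxon method chooses between $S$ and $S'$ with error probability at most $\epsilon$ under each.
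\item[(b)] If $J\le cN_\kappa$, then every $k$-taxon method, reduced or not, has error probability greater than $\epsilon_0$ under $S$ or under $S'$.
\item[(c)] $c/\theta\le N_\kappa\le C/\theta^2$.
\end{enumerate}
\end{theorem}

Fix an error probability $\epsilon\le\epsilon_0$. For every close pair, the best use of all triplet tables saves at most a constant factor over the best use of pairwise distances. Likewise, the best use of all quintet tables saves at most a constant factor over the best use of the reduced quartet tables. By part (c), the number of sites needed with subsets is at most a constant times the square of the number needed with the full alignment. The two radiations used to prove Theorem \ref{radiation}(b) form a close pair, so the square cannot be replaced by a smaller power that is valid for all $n$.

\section{Conclusions and further work}
Changing the prior, the weights or the assembly step can improve Lily-T and Lily-Q only so far. On the radiations above with $n\ge8$, the limit is order $t^2/\theta^2$ sites for triplet counts and order $t^4/\theta^2$ for quartet counts, and both limits are attained. For close pairs of trees, the five-taxon extension considered in \cite{RK} cannot improve on the best use of quartet counts by more than a constant factor. The next subset size that can change the rate is six.

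Some cautions are needed. Our constants may grow very rapidly with $n$, and we have run no simulations. The results concern the best method of each subset size, and we have not determined the rates of the MaxCut assemblies themselves. The test in Theorem \ref{exact}(a), unlike algorithm \ref{alg}, is given both candidate trees. Finally, the lower bounds assume unlinked sites, so they do not apply to methods such as ASTRAL that work from estimated gene trees. It would be useful to extend the analysis to linked sites and to trees without a clock, and to learn whether the radiations give the largest possible loss for each $n$ and $k$.

\section{Appendix}
\subsection{Properties of $Q_\lambda$}
Let $G_B$ be the sum of the group elements added on the split $B$. The $G_B$ are independent, with
\[
P(G_B=s)=\tfrac14\big(1-e^{-4\lambda(B)/3}\big)\quad(s\ne0),\qquad P(G_B=0)\ge\tfrac14.
\]
Each of these probabilities is at least $\min(1,\lambda(B))/6$. Replacing $G_B$ by $G_B+s$ therefore shows that
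\begin{equation}\label{add}
Q_\lambda(y+s\one_B)\ge\tfrac16\min(1,\lambda(B))\,Q_\lambda(y).
\end{equation}
If two weight vectors agree up to a constant factor, then so do the laws of the $G_B$, and hence so do the two pattern distributions. Differentiating the Poisson probabilities gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial\lambda(B)}Q_\lambda H=\sum_yQ_\lambda(y)\,\frac13\sum_{s\ne0}\big(H(y+s\one_B)-H(y)\big).
\end{equation}
In particular, the first and second derivatives of $Q_\lambda(y)$ are bounded uniformly in $\lambda\ge0$.

\subsection{Proof of Lemma \ref{split}}
\begin{proof}
Let $U_{ab}$ be the coalescence time of $a$ and $b$, and let $W=\sum_{a<b}(U_{ab}-\tau_{ab})$. Each term is exponential with mean one, so $EW^2\le C$. At any time outside the intervals $[\tau_{ab},U_{ab}]$, two taxa share a lineage exactly when they share a population. At most two blocks of a partition induce the same split. Therefore
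\[
|T(B)-T_S(B)|\le2W.
\]
This gives the first claim of (b), and also $\mathrm{Var}\,T(B)\le C$. The same comparison of partitions gives $|T_S(B)-T_{S'}(B)|\le2\sum_{a<b}|\tau_{ab}-\tau'_{ab}|$, which completes (b).

For (a), note that $P_S=E\,Q_{\theta T}$, and expand about $\ell=\theta\,ET$. The linear term has mean zero. The remainder has mean at most $C\theta^2\sum_B\mathrm{Var}\,T(B)$ in absolute value.

For (c), recall the density of a gene tree \cite{RY}. It is zero unless $U_{ab}\ge\tau_{ab}$ for all $a,b$. In that case it equals $\exp(-\int_0^\infty\gamma(u)\,du)$, where $\gamma(u)$ counts the pairs of lineages that share a population at time $u$. Add $K$ to every coalescence time of a gene tree compatible with $S$. The result is compatible with $S'$. Its count $\gamma'$ in $S'$ satisfies $\gamma'(u+K)=\gamma(u)$ unless $u\in[\tau_{ab}-2K,\tau_{ab}]$ for some $a,b$. Both counts are at most $\binom n2$, so the two densities agree up to a constant factor. The shift is injective, preserves Lebesgue measure and shortens no branch. Hence $\ell'(B)\ge c\,\ell(B)$, and the other inequality follows by symmetry.

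For (d), such a lineage can exist at time $u\ge u_0$ only if some pair in one part has not yet coalesced. For each pair this has probability at most $e^{-D-(u-u_0)}$. There are at most $n$ lineages, and we integrate over $u$.
\end{proof}

\subsection{Proof of Lemma \ref{parity}}
\begin{proof}
As a function of the subset $X$, the value $H(y+s\one_X)$ depends on only $k$ coordinates. It is therefore a combination of the functions $(-1)^{|I\cap X|}$ with $|I|\le k$. Complementing $X$ adds $s$ to every nucleotide and leaves $H$ unchanged, so the coefficients with $|I|$ odd vanish. For even $|I|$ we have $(-1)^{|I\cap X|}-1=-2o_I(X)$.
\end{proof}

\subsection{Proof of Lemma \ref{estimate}}
\begin{proof}
We may assume that $\|h\|_\infty=1$, so that $|a_I|\le C$. Put $q_I=e^{-4\ell(o_I)/3}$. By Lemma \ref{split}(b), $\ell(B)\le C$ and $q_I\ge c$. For a nontrivial character $\chi$ of $\mathbb{Z}_2^2$, define
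\[
\Psi_\chi(y)=\sum_Ia_I\Big(q_I^{-1}\chi\Big(\sum_{a\in I}y_a\Big)-1\Big).
\]

We first bound its variance under $Q_\ell$. The variables $\eta_B=e^{4\ell(B)/3}\chi(G_B)-1$ are independent, with mean zero and variance $e^{8\ell(B)/3}-1\le C\min(1,\ell(B))$. Since $|I|$ is even,
\[
q_I^{-1}\chi\Big(\sum_{a\in I}y_a\Big)=\prod_B\big(1+o_I(B)\eta_B\big).
\]
Thus $\Psi_\chi=\sum_{F\ne\emptyset}b_F\prod_{B\in F}\eta_B$, where $F$ ranges over sets of splits and
\[
b_F=\sum_Ia_I\prod_{B\in F}o_I(B)=-2^{1-|F|}\sum_{F'\subseteq F}(-1)^{|F'|}\,h\Big(\bigoplus_{B\in F'}B\Big).
\]
The second equality follows by substituting $o_I(B)=(1-(-1)^{|I\cap B|})/2$ and expanding.

If $b_F\ne0$, then $h$ is nonzero at the sum $X$ of some subset of $F$. In that case $\prod_{B\in F}\min(1,\ell(B))\le w(X)\le v$. The products $\prod_{B\in F}\eta_B$ are orthogonal, so $Q_\ell\Psi_\chi=0$ and $Q_\ell\Psi_\chi^2\le Cv$. The same holds for the average $\Psi$ over the three characters.

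The function $\Psi$ is bounded. By Lemma \ref{split}(a), under $P_S$ it has mean $O(\theta^2)$ and second moment at most $C(v+\theta^2)$. Put $\hat q_I=1-\frac43\hat p_I$. This is the average of $\chi(\sum_{a\in I}y_a)$ over the sites and the three characters. So its mean is $q_I+O(\theta^2)$, and the sample mean of $\Psi$ is $\bar\Psi=\sum_Ia_I(\hat q_I/q_I-1)$. By Chebyshev's inequality, with probability at least $1-\epsilon$,
\[
|\bar\Psi|\le C_\epsilon\Big(\sqrt{(v+\theta^2)/J}+\theta^2\Big),\qquad
\max_I|\hat q_I-q_I|\le C_\epsilon\big(J^{-1/2}+\theta^2\big).
\]
For large $J$ and small $\theta$, this implies $\hat q_I\ge q_I/2$, and then
\[
Z_h-\ell(h)=-\tfrac34\sum_Ia_I\log(\hat q_I/q_I)=-\tfrac34\bar\Psi+O\big(\max_I|\hat q_I-q_I|^2\big).
\]
The claim follows, because $\theta/\sqrt J\le\theta^2+1/J$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Put $f=\theta\rho$ and $\alpha=f\sqrt{J/t^r}$. We may assume that $\alpha\le1$ and that $\theta$ is small, since otherwise the bound is trivial for large $C$. Then $J\theta^2$, $Jf^2$ and $f$ are all at most $\alpha$.

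First, we locate the difference between the trees. They agree up to time $t/\theta$, and before that time there is an open interval of length at least $t/(n\theta)$ without a speciation. Let $A_1,\dots,A_p$ be the taxon sets of the populations in this interval. If $p=1$ the trees are equal, so assume $p\ge2$. Put $\lambda=\min(\ell,\ell')$. By Lemma \ref{split}(b) and $t\ge\sqrt\theta$,
\begin{equation}\label{long}
\lambda(A_i)\ge t/n-C\theta\ge t/(2n).
\end{equation}
The two coalescent processes have the same law up to the end of the interval. So if $B$ is not a union of the $A_i$, Lemma \ref{split}(d) gives
\[
|\ell(B)-\ell'(B)|\le C\theta e^{-t/(n\theta)}\le C\theta^2.
\]
Let $\mu$ equal $\ell-\lambda$ on unions of the $A_i$ and zero elsewhere. Then $\sum_B\mu(B)\le Cf$ and $\TV(P_S,Q_{\lambda+\mu})\le C\theta^2$. It suffices to show that the tables of $J$ sites from $Q_{\lambda+\mu}$ and from $Q_\lambda$ are within distance $C\alpha$, since the same argument applies to $S'$.

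Second, we construct the moves. Write $e_y$ for the count vector of one site with pattern $y$. For $B$ in the support of $\mu$, use a side that is a union of $b\le\lfloor n/2\rfloor$ populations, say $A_1,\dots,A_b$. Fix $y$ and $s$. For $M\subseteq\{1,\dots,b\}$, put $y_M=y+s\sum_{i\in M}\one_{A_i}$. Every coordinate of $\Phi e_{y_M}$ is a polynomial of degree at most $\kappa$ in the indicator vector of $M$. For reduced tables this follows from Lemma \ref{parity}. For even $k$ it holds because the coordinate depends on only $k=\kappa$ taxa. M\"obius inversion therefore gives
\begin{equation}\label{move}
\Phi(e_{y+s\one_B}-e_y)=\Phi z,\qquad
z=\sum_{1\le|M|\le\kappa}\ \sum_{M'\subseteq M}(-1)^{|M\setminus M'|}\,(e_{y_{M'}}-e_y).
\end{equation}
The sum has at most $C$ terms, and $|M'|\le r$ in each. By equations \ref{add} and \ref{long},
\begin{equation}\label{common}
Q_\lambda(y_{M'})\ge c\,t^rQ_\lambda(y).
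\end{equation}

Third, we bound the effect of a move. Let $\nu\sim Multinom(J',Q_\lambda)$ with $J'\ge J/2$. Relative to $Multinom(J'+1,Q_\lambda)$, the law of $\nu+e_y$ has density $\nu'(y)/((J'+1)Q_\lambda(y))$ at $\nu'$. This density has variance at most $1/((J'+1)Q_\lambda(y))$. By the Cauchy--Schwarz and triangle inequalities, for any two patterns $y$ and $y'$,
\[
\TV(\nu+e_{y'}-e_y,\ \nu)=\TV(\nu+e_{y'},\ \nu+e_y)\le\frac C{\sqrt{J\min(Q_\lambda(y),Q_\lambda(y'))}}.
\]
The function $z\mapsto\TV(\nu+z,\nu)$ is subadditive. By equation \ref{common}, the vector $z$ of equation \ref{move} thus satisfies
\begin{equation}\label{cost}
\TV(\nu+z,\nu)\le C\big(Jt^rQ_\lambda(y)\big)^{-1/2}.
\end{equation}

Finally, generate sites from $Q_{\lambda+\mu}$ by drawing $Y_1,\dots,Y_J$ from $Q_\lambda$ and adding independent extra substitutions with weights $\mu$. Call a site marked if it receives one. Except with probability $C(Jf^2+f)\le C\alpha$, no site receives two and at most $J/2$ sites are marked.

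Condition on such a set of extra substitutions and on the values $Y_j$ at the marked sites. The counts $\nu$ of the unmarked sites are multinomial. By equation \ref{move}, the tables without and with the extra substitutions are
\[
\Phi\Big(\nu+\sum_je_{Y_j}\Big)\quad\text{and}\quad\Phi\Big(\nu+\sum_je_{Y_j}+\sum_jz_j\Big),
\]
where the sums run over the marked sites. By equation \ref{cost}, their conditional laws are within distance $C\sum_j(Jt^rQ_\lambda(Y_j))^{-1/2}$. The expected number of marked sites is at most $CJf$, the marks are independent of the $Y_j$, and $E\,Q_\lambda(Y_j)^{-1/2}\le2^n$. Averaging gives the bound $CJf/\sqrt{Jt^r}=C\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{radiation}}
\begin{proof}
We begin with (b). Take a symmetric quartet with node times $t/\theta$, $t/\theta$ and $t/\theta+1$. Give every other internal branch length $t^g/K$ substitutions per site. A path from the root contains at most $g-1$ such branches, so the pendant lengths are positive and this is a radiation. Exchange two major clades that lie on opposite sides of the root. The two radiations have different unrooted topologies, and they satisfy the hypotheses of Theorem \ref{lower} with $\rho=1$. Their error probabilities therefore sum to at least $1-C\theta\sqrt{J/t^r}$. This exceeds $2\epsilon$ when $c_\epsilon$ is small.

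For (a), let $J\ge\Lambda t^r/\theta^2$ with $\Lambda$ large. Since $r\le2g$ and $\theta\le t^{2g}$, we have $J\ge\Lambda/\theta\ge\Lambda t^{-2g}$.

First consider the clustering step, which is empty if $g=1$. Let $A$ be a clade of at least two taxa within a major clade, possibly the whole of it. By condition (ii) and equation \ref{pair}, every $p_{ab}$ inside $A$ is at least $ct^g$ below every $p_{ab}$ that joins $A$ to its complement. Moreover $t^g\ge\sqrt\theta$, so for small $\theta$ any two taxa in one major clade satisfy
\begin{equation}\label{stem}
\tau_{ab}\le\frac t\theta+K-\frac{t^g}{K\theta}\le\frac t\theta-\frac{t^g}{2K\theta}.
\end{equation}
Thus every $p_{ab}$ inside a major clade is also at least $ct^g$ below every $p_{ab}$ between major clades. Each $\hat p_{ab}$ has standard deviation at most $t^g/\sqrt\Lambda$. So with probability at least $1-\epsilon/2$, all these comparisons are preserved, and single linkage returns the four major clades with their rooted topologies. It remains to show that the scores formed from the true major clades select the true quartet, say $12|34$, with probability at least $1-\epsilon/2$.

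Next we calculate the signal. Call a split \textit{minor} if one of its sides lies within a major clade. Call it \textit{central} if it is one of the three splits of the major clades into two pairs. Before time $t/\theta$, every lineage induces a minor split. By Lemma \ref{split}(d) and equation \ref{stem}, a split that is neither minor nor central has
\[
\ell(B)\le C\theta e^{-1/(2K\sqrt\theta)}\le C\theta^2.
\]
By equation \ref{score}, the function $h_R$ vanishes on minor splits. It equals $2$ on the central split $R$ and $(-1)^{r/2}$ on the other two. Hence
\begin{equation}\label{signal}
\ell(h_R)-\ell(h_{R'})=\big(2-(-1)^{r/2}\big)\big(\ell(R)-\ell(R')\big)+O(\theta^2).
\end{equation}

Now choose one taxon from each major clade and call these taxa $1,2,3,4$. The function $o_{13}+o_{24}-o_{12}-o_{34}$ equals $2$ on $12|34$ and $-2$ on $13|24$. It vanishes on $14|23$ and on minor splits. Also $\ell(o_{ab})=2\theta(\tau_{ab}+1)$, since this is the expected length of the gene tree path from $a$ to $b$ in substitutions per site. It follows from condition (i) that
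\[
\ell(12|34)-\ell(13|24)=\theta(\tau_{13}+\tau_{24}-\tau_{12}-\tau_{34})+O(\theta^2)\ge\theta/K-C\theta^2.
\]
The same bound holds with $14|23$ in place of $13|24$. By equation \ref{signal}, for small $\theta$ the value $\ell(h_{12|34})$ exceeds both competitors by at least $\theta/(2K)$.

Last, we bound the noise. Let $|X|$ be the size of the smaller side of the split $X$. We claim that $\ell(B)\le Ct^{|B|}$. In substitutions per site, pendant branches have length at most $Ct$, and the branches in condition (ii) have length at most $Kt^{|B|}$. The two remaining branches and the error term in Lemma \ref{split}(b) contribute at most $C\theta\le Ct^{2g}\le Ct^{|B|}$. This proves the claim. Since $|X\oplus X'|\le|X|+|X'|$, we obtain $w(X)\le Ct^{|X|}$.

If $h_R(X)\ne0$, then $X$ separates $r$ disjoint pairs of taxa, so $|X|\ge r$. Lemma \ref{estimate} therefore applies with $v\le Ct^r$ and height bound $K+1$. With probability at least $1-\epsilon/2$, all three scores satisfy
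\[
|Z_{h_R}-\ell(h_R)|\le C_\epsilon\big(\theta/\sqrt\Lambda+\theta/\Lambda+\theta^2\big).
\]
This is less than $\theta/(4K)$ for large $\Lambda$ and small $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}
\begin{proof}
Write $N=N_\kappa$. By Lemma \ref{split}, the vectors $\ell$ and $\ell'$ are bounded and agree up to a constant factor. The weights $w$ of the two trees therefore also agree up to a constant factor, and
\begin{equation}\label{delta}
|\Delta(B)|\le C\min(\theta,w(B)).
\end{equation}

\medskip\noindent\textbf{Part (c).}
Choose $a,b$ with $|\tau_{ab}-\tau'_{ab}|\ge1/K$. Then $|\Delta(o_{ab})|\ge2\theta/K$, and $w\le1$, so $N\le C/\theta^2$. By the Cauchy--Schwarz inequality and equation \ref{delta}, $1/N\le\sum_B\Delta(B)^2/w(B)\le C\theta$.

\medskip\noindent\textbf{Part (a).}
List the splits in order of decreasing $w$. Keep a split if evaluation at it, as a linear functional on $\HH$, is independent of the evaluations at the splits already kept. This gives splits $X_1,\dots,X_d$ and a dual basis $h_1,\dots,h_d$ of $\HH$. Put $w_i=w(X_i)$.

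Evaluation at any $X$ is a combination of evaluations at kept splits that come no later in the list. Therefore
\begin{equation}\label{support}
h_i(X)\ne0\quad\text{implies}\quad w(X)\le w_i.
\end{equation}
For given $n$ only finitely many bases can arise, so $\|h_i\|_\infty\le C$. Every $h\in\HH$ equals $\sum_ih(X_i)h_i$, and so the Cauchy--Schwarz inequality gives $1/N\le\sum_i\Delta(h_i)^2/w_i$.

Choose $i$ such that $D=|\Delta(h_i)|$ satisfies $D^2\ge cw_i/N$. Equations \ref{delta} and \ref{support} give $D\le Cw_i$, and hence $D\ge c/N$. Under either tree, the error bound of Lemma \ref{estimate} for $h_i$ is then at most
\[
C_\epsilon D\left(\sqrt{N/J}+N/J+\theta^2N\right).
\]
Suppose that $\theta^2N$ is below a sufficiently small constant $c_\epsilon$ and that $J/N$ is sufficiently large. By (c), $\theta$ is then small and $J$ is large, so the lemma applies, and the error is less than $D/2$. We choose $S$ or $S'$ according to whether $Z_{h_i}$ is nearer to $\ell(h_i)$ or to $\ell'(h_i)$.

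If instead $\theta^2N>c_\epsilon$, we use $\hat p_{ab}$ for the pair chosen in (c). Its two means differ by at least $c\theta$, by equation \ref{pair}. So $C_\epsilon\theta^{-2}$ sites suffice, and this is at most a constant multiple of $N$.

\medskip\noindent\textbf{Part (b).}
Let $\Phi$ give the full tables, and put $Q=Q_\ell$ and $Q'=Q_{\ell'}$. We show that for every $J\le N$, the two error probabilities under $Q$ and $Q'$ sum to at least a constant $c_0>0$. Passing to $P_S$ and $P_{S'}$ changes this sum by at most $CJ\theta^2$. By (c), the change is at most $c_0/2$ when $J\le cN$, so we can take $\epsilon_0=c_0/5$.

The distributions $Q_{\ell+u\Delta}$, $0\le u\le1$, are positive and agree with $Q$ up to a constant factor. This settles the claim for bounded $J$, so we assume that $J$ is large.

First, we show that every $H$ in the row space of $\Phi$ satisfies
\begin{equation}\label{linear}
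(Q'H-QH)^2\le(C/N)\,QH^2.
\end{equation}
Averaging $H$ over the addition of the four constant patterns preserves both means and does not increase $QH^2$. We may therefore assume that $H$ is a sum of functions to which Lemma \ref{parity} applies. Then $h_{y,s}(X)=H(y+s\one_X)-H(y)$ belongs to $\HH$. By equation \ref{deriv},
\[
Q'H-QH=\int_0^1\sum_yQ_{\ell+u\Delta}(y)\,\frac13\sum_{s\ne0}\Delta(h_{y,s})\,du.
\]
Jensen's inequality and equation \ref{defN} bound the square of this by
\[
\frac CN\sum_{y,s,X}Q(y)\,w(X)\big(H(y+s\one_X)^2+H(y)^2\big).
\]
Repeated use of equation \ref{add} gives $Q(y)w(X)\le CQ(y+s\one_X)$. Together with $w\le1$, this proves equation \ref{linear}.

Second, we find an integer move that nearly matches the two vectors of expected counts, $m=JQ$ and $m'=JQ'$. By equation \ref{linear} and the Riesz representation in $L^2(Q)$, there is a function $\phi$ with $Q\phi^2\le C/N$ and $Q'H-QH=Q(\phi H)$ on the row space. Put $\zeta(y)=m(y)\phi(y)$ and $z^0=m'-m-\zeta$. Then $\Phi z^0=0$. Since $J\le N$, we also have $|\zeta(y)|\le C\sqrt{m(y)}$.

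Call a pattern $y$ \textit{rare} if $m(y)<1$. On rare patterns, $|z^0(y)|\le C$. Restriction from $\ker\Phi$ to the rare coordinates has a linear right inverse on its image. Subtracting a bounded vector of $\ker\Phi$ therefore makes $z^0$ vanish on these coordinates. The vectors of $\ker\Phi$ that vanish there form a rational subspace, and each of its points is within a bounded distance of one of its integer points. There are finitely many possible sets of rare patterns, so both bounds are uniform. We obtain an integer vector $z\in\ker\Phi$ that vanishes on rare patterns and satisfies
\[
|m'(y)-m(y)-z(y)|\le C_1\sqrt{m(y)}
\]
on all other patterns. Its entries sum to zero, because the tables determine the number of sites.

Third, we compare the two multinomial distributions directly. Choose $y_0$ with $m(y_0)\ge J/4^n$, and let $\mathcal{Y}$ be the set of patterns other than $y_0$ that are not rare. Let $\mathcal{B}$ consist of the integer vectors $\nu$ with total $J$ that vanish on rare patterns and satisfy
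\[
C_1\sqrt{m(y)}\le\nu(y)-m(y)\le(C_1+1)\sqrt{m(y)}\qquad(y\in\mathcal{Y}).
\]
Then $|\mathcal{B}|\ge c\prod_{y\in\mathcal{Y}}\sqrt{m(y)}$. For $\nu\in\mathcal{B}$ and $y\in\mathcal{Y}$, the counts $\nu(y)$ and $\nu(y)+z(y)$ are nonnegative and lie within $C\sqrt{m(y)}$ of $m(y)$ and $m'(y)$, respectively. At $y_0$ they lie within $C\sqrt J$ of these means, so they are nonnegative for large $J$.

By Stirling's formula, a Poisson variable with mean $\beta\ge c$ gives probability at least $c'/\sqrt\beta$ to each nonnegative integer within $C\sqrt\beta$ of $\beta$. A multinomial probability is the product of the Poisson probabilities with the same means, divided by $e^{-J}J^J/J!\le J^{-1/2}$. The rare coordinates contribute factors $e^{-m(y)}$ or $e^{-m'(y)}$, which are bounded below. Therefore the probability of $\nu$ under $Multinom(J,Q)$ and the probability of $\nu+z$ under $Multinom(J,Q')$ are both at least
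\[
c\prod_{y\in\mathcal{Y}}m(y)^{-1/2}.
\]
Since $\Phi\nu=\Phi(\nu+z)$, a $k$-taxon method treats these two data sets in the same way. Summing over $\nu\in\mathcal{B}$ shows that its two error probabilities add to at least a positive constant $c_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bryant} D. Bryant. Extending tree models to splits networks. In L. Pachter and B. Sturmfels, editors, \textit{Algebraic Statistics for Computational Biology}. Cambridge University Press, 2005.
\bibitem{CK} J. Chifman and L. Kubatko. Quartet inference from SNP data under the coalescent model. \textit{Bioinformatics}, 30:3317--3324, 2014.
\bibitem{DD} M. DeGiorgio and J. H. Degnan. Fast and consistent estimation of species trees using supermatrix rooted triples. \textit{Mol. Biol. Evol.}, 27:552--569, 2010.
\bibitem{DS} P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. \textit{Ann. Statist.}, 26:363--397, 1998.
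\bibitem{ES} S. N. Evans and T. P. Speed. Invariants of some probability models used in phylogenetic inference. \textit{Ann. Statist.}, 21:355--377, 1993.
\bibitem{FS} M. Fischer and M. Steel. Sequence length bounds for resolving a deep phylogenetic divergence. arXiv:0806.2500, 2008.
\bibitem{Godambe} V. P. Godambe. An optimum property of regular maximum likelihood estimation. \textit{Ann. Math. Statist.}, 31:1208--1211, 1960.
\bibitem{Graybeal} A. Graybeal. Is it better to add taxa or characters to a difficult phylogenetic problem? \textit{Syst. Biol.}, 47:9--17, 1998.
\bibitem{HP} M. D. Hendy and D. Penny. A framework for the quantitative study of evolutionary trees. \textit{Syst. Zool.}, 38:297--309, 1989.
\bibitem{KZZ} V. King, L. Zhang, and Y. Zhou. On the complexity of distance-based evolutionary tree reconstruction. In \textit{Proceedings of SODA}, 2003.
\bibitem{LC} M. R. Lacey and J. T. Chang. A signal-to-noise analysis of phylogeny estimation by neighbor-joining: insufficiency of polynomial length sequences. \textit{Math. Biosci.}, 199:188--215, 2006.
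\bibitem{MS} I. Martyn and M. Steel. The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031, 2012.
\bibitem{MR} E. Mossel and S. Roch. Distance-based species tree estimation: information-theoretic trade-off between number of loci and sequence length under the coalescent. arXiv:1504.05289, 2015.
\bibitem{RY} B. Rannala and Z. Yang. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. \textit{Genetics}, 164:1645--1656, 2003.
\bibitem{RK} A. Richards and L. Kubatko. Bayesian weighted triplet and quartet methods for species tree inference. arXiv:2010.06063, 2020.
\bibitem{Roch} S. Roch. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781, 2011.
\bibitem{SHP} M. A. Steel, M. D. Hendy, and D. Penny. Loss of information in genetic distances. \textit{Nature}, 336:118, 1988.
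\bibitem{SS} M. A. Steel and L. A. Sz\'ekely. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. \textit{SIAM J. Discrete Math.}, 15:562--575, 2002.
\end{thebibliography}
\end{document}
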